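# Optimal Estimation of Graphical Models under Total Positivity from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a (diagonally dominant) *M*-matrix with $s$ edges as the precision matrix of a $p$-variate Gaussian distribution, given $n$ samples. Ying, Cardoso and Palomar bounded the Frobenius error of a multiple-stage likelihood estimator when $n\gtrsim(p+s)\log p$ and all edges are strong. We show that $n\gtrsim\log p$ suffices for that estimator and that weak edges may be allowed. Its error still depends on the conditioning of the model. We remove this dependence with a polynomial-time stepwise estimator, whose oracle inequality holds for every *M*-matrix. We then determine the minimax rate for all $n$, $p$ and $s$. For dense graphs we also find the exact constant: the minimax squared error is asymptotic to $p\sqrt{\log(p^2/n)/n}$, and nonnegative quadratic programming attains it.

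## 1 Introduction

Total positivity is a model of positive dependence used for asset returns, psychometric data and signals on graphs. A Gaussian distribution is multivariate totally positive of order two (MTP₂) exactly when its precision matrix is an *M*-matrix (Karlin and Rinott, 1983). We ask how accurately such a matrix can be estimated in Frobenius norm.

Without sign constraints, penalized likelihood has squared error of order $(p+s)\log p/n$ on well-conditioned models, provided this quantity is small (Rothman et al., 2008). Multiple-stage reweighting removes the logarithm when all edges are strong (Sun et al., 2018). Sample sizes governed by the maximum degree $d$ are available under a spectral side constraint (Loh and Wainwright, 2017) or through columnwise methods (Cai et al., 2016). These results all restrict both sparsity and conditioning.

Under total positivity, Soloff et al. (2020) proved that maximum likelihood attains the minimax rate $\sqrt{\log p/n}$ in symmetrized Stein loss, with a constant depending on the largest correlation. For Laplacian matrices, Pavez (2022) obtained this upper bound with a universal constant, and Ying et al. (2021) studied sparse minimax rates. The Stein loss bounds do not improve with sparsity and do not by themselves control the Frobenius norm. Kelner et al. (2020) recover MTP₂ graphs without a condition number bound, and their efficient regression estimator has squared error $\sqrt{d\log p/n}$ per node. The sparsified estimator of Echave-Sustaeta Rodríguez et al. (2026) has consistency guarantees in fixed dimension.

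The closest work is Ying et al. (2023). Their main theorem gives an oracle error bound for a sign-constrained multiple-stage estimator. It needs $n\gtrsim(p+s)\log p$, so it does not apply when $p>n$. They leave open how the *M*-matrix constraint affects the minimax rate for sparse matrices. We make three contributions.

- For their estimator, we replace the factor $p+s$ in the sample size by an absolute constant and drop the assumption on edge strength (Theorem 4.2). We also show that its Frobenius error must depend on the condition number.
- For a stepwise estimator, we prove an oracle inequality with no assumption on sparsity, degrees, edge strength, variances or condition number (Theorem 4.4).
- We answer the open question by finding the minimax rate for all $n,p,s$ (Theorem 4.6) and the exact constant for dense graphs (Theorem 4.7).

We write $\|\cdot\|$ for the Euclidean norm and $\|a\|_\Sigma^2=a^\top\Sigma a$. On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$, with norm $\|\cdot\|_n$. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only absolute constants in all statements and proofs.

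## 2 Preliminaries and Problem Formulation

### 2.1 MTP₂ Gaussian Graphical Models

For $p\ge2$, let $\mathcal S$ be either of the cones
$$\mathcal M^p=\{\Theta\succ0:\Theta_{ij}=\Theta_{ji}\le0\text{ for }i\ne j\},\qquad \mathcal M^p_D=\{\Theta\in\mathcal M^p:\Theta\mathbf 1\ge0\}.$$
The edges of $\Theta$ are the pairs $i<j$ with $\Theta_{ij}\neq0$. We observe $X\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,\Sigma^\star)$ rows, where $\Theta^\star=(\Sigma^\star)^{-1}\in\mathcal S$. The columns of $X$ are $x_1,\dots,x_p$, and $\widehat\Sigma=X^\top X/n$. Put $\Lambda=\lambda_{\max}(\Theta^\star)$ and $\kappa=\Lambda/\lambda_{\min}(\Theta^\star)$.

### 2.2 Problem Formulation

Starting from a diagonal $\widehat\Theta^{(0)}$, the estimator of Ying et al. (2023) iterates
$$\widehat\Theta^{(k)}=\arg\min_{K\in\mathcal S}\ -\log\det K+\operatorname{tr}(K\widehat\Sigma)+\sum_{i\ne j}p_\lambda\big(|\widehat\Theta^{(k-1)}_{ij}|\big)|K_{ij}|.\tag{1}$$
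Our benchmark for this and any other estimator is the minimax risk
$$R(n,p,s)=\inf_{\widehat\Theta}\ \sup\big\{\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2:\ \Theta^\star\in\mathcal S,\ \Lambda\le1,\ \text{at most }s\text{ edges}\big\}.$$
The condition $\Lambda\le1$ fixes the scale. The smallest eigenvalue is unrestricted.

## 3 Proposed Methods

Both methods estimate one column at a time. The resulting matrix is projected in Frobenius norm onto the closure of $\mathcal S$, which cannot increase the error. Adding an arbitrarily small multiple of $I$ then makes it positive definite.

### 3.1 Stepwise Estimation

Fix a node $i$ and a threshold $\mu\in(0,1]$. For $T\subseteq[p]\setminus\{i\}$, regress $x_i$ on $(x_j)_{j\in T}$ by least squares. Let $\hat\beta(T)\in\mathbb R^p$ be the coefficients, padded with zeros, and let $\hat v(T)=\|x_i-X\hat\beta(T)\|_n^2$.

**Algorithm 1.** Start from $T=\emptyset$ and repeat the following stage.

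1. Find $j\notin T\cup\{i\}$ minimizing $\hat v(T\cup\{j\})$. Add it if $\hat v(T\cup\{j\})\le e^{-2\mu^2}\hat v(T)$. If nothing is added, stop.
2. While some $j\in T$ satisfies $\hat v(T\setminus\{j\})\le e^{\mu^2}\hat v(T)$, delete it.
3. Stop if $|T|>14/\mu^2$.

Return the column $\hat\theta_i=(e_i-\hat\beta(T))/\hat v(T)$.

We call the resulting estimator $\widehat\Theta^{\rm step}$. It is a scale-free form of forward-backward selection, which Zhang (2011) and Johnson et al. (2012) analyzed under restricted eigenvalue conditions.

### 3.2 Nonnegative Quadratic Programming

For dense graphs, set $\nu=\sqrt{\log(p^2/n)/n}$ and $t=\nu+\nu^{3/2}$. Compute
$$\hat\beta\in\arg\min_{\beta\ge0,\ \beta_i=0}\ \|x_i-X\beta\|_n^2+t\,\mathrm{pen}(\beta),\qquad \mathrm{pen}(\beta)=\Big(\sum_j\beta_j\|x_j\|_n\Big)^2-\|X\beta\|_n^2.\tag{2}$$
This is a convex quadratic program when $t\le1$. The $i$th column is $(e_i-\hat\beta)/\|x_i-X\hat\beta\|_n^2$ projected onto the unit ball, or zero if the residual vanishes. We call this estimator $\widehat\Theta^{\rm qp}$. Its penalty is the variance term of *Q*-aggregation (Dai et al., 2012), applied to the dictionary of all nonnegative multiples of the $x_j$.

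## 4 Analysis of Estimation Error

### 4.1 The Multiple-Stage Likelihood Estimator

We keep the tuning of Ying et al. (2023): $c_0=12\Lambda^2$, $c_1=(80\max_i\Sigma^\star_{ii})^2$ and $\lambda=\sqrt{c_1\tau\log p/n}$ with $\tau>2$. We also keep their condition on the weights.

**Assumption 4.1.** The function $p_\lambda\ge0$ is nonincreasing, with $p_\lambda(0)=\lambda$, $p_\lambda(c_0\lambda)\ge\lambda/\sqrt2$ and $p_\lambda(\gamma\lambda)=0$ for some $\gamma>0$.

Let $H$ consist of the diagonal and the pairs $(i,j)$ with $|\Theta^\star_{ij}|\ge(c_0+\gamma)\lambda$. Let $\omega=\sum_{(i,j)\notin H}|\Theta^\star_{ij}|$ be the total weight of the remaining entries. Define
$$\mathcal D(K)^2=5\Lambda^2\langle\Sigma^\star-K^{-1},K-\Theta^\star\rangle,$$
which is $10p\Lambda^2$ times the symmetrized Stein loss.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $n\ge(1200\Lambda)^2c_1\tau\log p$. The event $\mathcal J=\{\|\widehat\Sigma-\Sigma^\star\|_{\max}\le\lambda/\sqrt2\}$ has probability at least $1-4/p^{\tau-2}$. On $\mathcal J$, for all $k\ge1$,*
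$$\mathcal D(\widehat\Theta^{(k)})\le\underbrace{c_0\|(\widehat\Sigma-\Sigma^\star)_H\|}_{\text{statistical error}}+\underbrace{3\sqrt{c_0\lambda\omega}}_{\text{weak edges}}+\underbrace{2^{-k}\|\widehat\Theta^{(0)}-\Theta^\star\|_F}_{\text{optimization error}}.\tag{3}$$
*Moreover, $\|\widehat\Theta^{(k)}-\Theta^\star\|_F$ is at most $\mathcal D(\widehat\Theta^{(k)})$ if $\mathcal S=\mathcal M^p_D$, and at most $\sqrt{6\kappa/5}\,\mathcal D(\widehat\Theta^{(k)})$ if $\mathcal S=\mathcal M^p$.*

Ying et al. assume $\omega=0$, bounded $\kappa$ and $n\ge8c_0c_1\tau(p+2s)\log p$. Their Frobenius bound has coefficient $4c_0$ and contraction factor $(2+\sqrt2)/4$. We use the same contraction scheme, which goes back to Sun et al. (2018), but replace their local curvature bound by a global one (Lemma A.2).

The absolute off-diagonal entries of $\Theta^\star$ sum to at most $p\Lambda$. Hence the first two terms of (3) are $O(\sqrt{\Lambda^3p\lambda})$ on every graph. Together with the next result, this shows that the factor $\sqrt\kappa$ has the right order.

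**Proposition 4.3.** *Let Assumption 4.1 hold, with $\mathcal S=\mathcal M^p$, $\lambda\le1/2400$ and $p\ge48/\lambda$. There is a model with unit variances, $\Lambda\le2$ and $\kappa\le p\lambda$ for which $\|\widehat\Theta^{(k)}-\Theta^\star\|_F\ge p\lambda/24$ on $\mathcal J$ for all $k\ge1$.*

When $n\ll p\log p$, the zero matrix is more accurate than (1) on this model.

### 4.2 An Oracle Inequality for All *M*-Matrices

For $N\subseteq[p]\setminus\{i\}$, let $\beta^N$ and $v_i(N)$ be the coefficients and residual variance in the population regression of variable $i$ on the variables in $N$. For an absolute constant $A$, define
$$b_i(N)=\Theta^\star_{ii}v_i(N)-1,\qquad w_i(N)=\#\Big\{j\in N:\beta^N_j\sqrt{\Theta^\star_{ii}/\Theta^\star_{jj}}<A\mu\Big\}.$$
These are the approximation error of $N$ and its number of weak coefficients.

**Theorem 4.4.** *There are absolute constants $A,C$ such that, if $A\log(e+p/n)/n\le\mu^2\le1$, every $\Theta^\star\in\mathcal S$ satisfies*
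$$\mathbb E\|\widehat\Theta^{\rm step}-\Theta^\star\|_F^2\le C\Lambda^2\bigg[\sum_{i=1}^p\min_N\Big\{b_i(N)+\frac{|N|+1}{n}+\mu^2w_i(N)\Big\}+\frac{p^2}{n}e^{-n\mu^2/A}\bigg].$$
*With probability at least $1-2e^{-n/C}$, each column takes at most $C\mu^{-2}\log p$ stages.*

**Corollary 4.5.** *Suppose in addition that $\Theta^\star$ has $s$ edges, of which $s_{\rm w}$ have partial correlation below $A\mu$. Then*
$$\mathbb E\|\widehat\Theta^{\rm step}-\Theta^\star\|_F^2\le C\Lambda^2\Big[\min\Big\{\frac{p+s}{n}+s_{\rm w}\mu^2,\ p\mu\Big\}+\frac{p^2}{n}e^{-n\mu^2/A}\Big].$$
*If $n\ge A\log(ep)$ and $\mu^2=A\log(ep)/n$, the last term can be omitted.*

This choice of $\mu$ uses no knowledge of the model. It gives the oracle rate $(p+s)/n$ when all edges are strong, and only weak edges cost a logarithm. For example, a Gaussian random walk has $\Sigma^\star_{ij}=\min(i,j)$ and $\Lambda\le4$. The theorem of Ying et al. then needs $n\gtrsim p^3\log p$, while Corollary 4.5 gives risk $O(p/n)$ once $n\ge C\log p$.

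### 4.3 The Minimax Risk

**Theorem 4.6.** *For both cones, all $n\ge1$ and all $1\le s\le\binom p2$,*
$$R(n,p,s)\asymp\frac pn+\min\bigg\{s,\ p,\ \frac sn\log\frac{ep^2}{s},\ p\sqrt{\frac1n\log\Big(e+\frac p{\sqrt n}\Big)}\bigg\}.\tag{4}$$

Suppose, for instance, that $\log p\le n\le p$. Up to average degree $\sqrt{n/\log p}$, the rate has the form familiar from sparse models without sign constraints. Beyond that degree, total positivity stops the risk from growing. The next theorem gives the level at which it stops.

**Theorem 4.7.** *Let $p^2/n\to\infty$, $(\log p)/n\to0$ and $s\ge p/\nu$. For both cones,*
$$R(n,p,s)=(1+o(1))\,p\sqrt{\frac{\log(p^2/n)}{n}},$$
*and $\widehat\Theta^{\rm qp}$ attains this risk.*

This is the value suggested by estimation of a normal mean in an $\ell_1$ ball (Donoho and Johnstone, 1994). Here it holds although the variables may be arbitrarily close to collinear.

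## 5 Conclusions

Under total positivity, order $\log p$ samples suffice for oracle error bounds on every graph and at every condition number. We have determined the minimax Frobenius rate in all regimes and its constant for dense graphs. The constant for sparse graphs is not determined here. The absolute constants in Theorems 4.2 and 4.4 are not optimized, and we report no experiments.

## Appendix A: Proofs

We drop the stars from $\Theta^\star$ and $\Sigma^\star$. For a fixed node $i$, write $\theta=\Theta e_i$, $\epsilon=X\theta$ and $\mathcal L=\|\hat\theta_i-\theta\|_\Sigma^2/\Theta_{ii}$, where $\hat\theta_i$ is the column estimate before any projection. Then $\|\hat\theta_i-\theta\|^2\le\Lambda^2\mathcal L$.

For both methods of Section 3, rescaling the variables leaves $\mathcal L$ unchanged. When bounding $\mathcal L$ we therefore assume that $\Theta$ has unit diagonal. Then $\epsilon$ is standard Gaussian and independent of $(x_j)_{j\ne i}$, and
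$$\|a\|_\Sigma^2=1+\|a-\theta\|_\Sigma^2\quad\text{whenever }a_i=1.\tag{5}$$
Both methods have $X\hat\theta_i=r/\|r\|_n^2$, where $r=x_i-X\hat\beta$. Comparing this vector with $\epsilon/\|\epsilon\|_n^2$ gives
$$\|X(\hat\theta_i-\theta)\|_n\le\frac{\|r-\epsilon\|_n}{\|r\|_n\|\epsilon\|_n}+\frac{|1-\|\epsilon\|_n^2|}{\|\epsilon\|_n},\qquad\text{where }\ \mathbb E(1-\|\epsilon\|_n^2)^2=\frac2n.\tag{6}$$

### A.1 Lemmas

**Lemma A.1.** *Let $K\in\mathcal M^p$.*

*(a) The inverse of $K$ is entrywise nonnegative. Principal submatrices and Schur complements of $K$ are M-matrices, and taking a Schur complement does not increase any entry.*

*(b) $K\preceq2\operatorname{diag}K$ and $\sum_{i\ne j}|K_{ij}|\le\operatorname{tr}K$.*

*Proof.* Part (a) is classical (Berman and Plemmons, 1994). For (b), use $a^\top(2\operatorname{diag}K-K)a\ge|a|^\top K|a|\ge0$ and $\mathbf 1^\top K\mathbf 1\ge0$. The second bound is also used by Soloff et al. (2020). ∎

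**Lemma A.2.** *Let $K\in\mathcal M^p$, $\Delta=K-\Theta$ and $B=\{i:K_{ii}>5\Lambda/4\}$. Let $\Delta''$ be the part of $\Delta$ on $B\times B$, and let $\Delta'=\Delta-\Delta''$. Then*
$$\|\Delta\|_F^2\le\frac{2\max_iK_{ii}}{5\Lambda}\mathcal D(K)^2,\qquad\|\Delta'\|_F^2+\frac\Lambda{20}\|\Delta''\|_1\le\mathcal D(K)^2.$$

*Proof.* Since $\Sigma\succeq I/\Lambda$ and $K^{-1}\succeq(2\operatorname{diag}K)^{-1}$,
$$\mathcal D(K)^2=5\Lambda^2\operatorname{tr}(\Sigma\Delta K^{-1}\Delta)\ge\frac{5\Lambda}2\sum_{i,j}\frac{\Delta_{ij}^2}{K_{ii}}.$$
This gives the first claim. The rows $i\notin B$ contribute at least $2\sum_{i\notin B}\sum_j\Delta_{ij}^2\ge\|\Delta'\|_F^2$. For $i\in B$ we have $\Delta_{ii}\ge K_{ii}/5$, so these rows contribute at least $\frac\Lambda{10}\sum_{i\in B}K_{ii}$. Finally, Lemma A.1(b) gives
$$\|\Delta''\|_1\le\sum_{i\in B}(K_{ii}-\Theta_{ii})+\sum_{i\in B}(K_{ii}+\Theta_{ii})=2\sum_{i\in B}K_{ii}.\qquad∎$$

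**Lemma A.3.** *For node $i$, put $\beta=e_i-\theta/\Theta_{ii}\ge0$ and*
$$V_i=\Theta_{ii}\Big[\Big(\sum_j\beta_j\sqrt{\Sigma_{jj}}\Big)^2-\|\beta\|_\Sigma^2\Big]\ge0.$$
*Then $\sum_iV_i\le p$. For each integer $m\ge1$, some $N$ with $|N|\le m$ has $b_i(N)\le V_i/m$.*

*Proof.* Both claims are scale invariant, so let $\Sigma$ have unit diagonal and put $u=\Theta\mathbf 1$. Then $\sum_j\beta_j=1-u_i/\Theta_{ii}$ and $\|\beta\|_\Sigma^2=1-1/\Theta_{ii}$. Hence $V_i=1-2u_i+u_i^2/\Theta_{ii}$. Lemma A.1(b) gives $\sum_iu_i^2/\Theta_{ii}\le2u^\top\Sigma u=2\sum_iu_i$, proving the first claim.

The second is trivial if $\beta=0$, and otherwise follows by Maurey's sampling argument. Average $m$ independent vectors, each equal to $\|\beta\|_1e_j$ with probability $\beta_j/\|\beta\|_1$. The average $\bar\beta$ satisfies $\Theta_{ii}\mathbb E\|\bar\beta-\beta\|_\Sigma^2=V_i/m$, and its support $N$ has $b_i(N)\le\Theta_{ii}\|\bar\beta-\beta\|_\Sigma^2$. ∎

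**Lemma A.4.** *For $q\ge2$, let $\phi_-$ and $\phi_+$ be the extreme values of $\|Xa\|_n^2/\|a\|_\Sigma^2$ over nonzero combinations $a$ of at most $q$ of the $2p$ vectors $e_j,\Theta e_j$. For each $\eta\in(0,1/2]$ there is $c_\eta>0$ such that $q\log(e+p/q)\le c_\eta n$ implies*
$$\mathbb P(1-\eta\le\phi_-\le\phi_+\le1+\eta)\ge1-2e^{-c_\eta n},\qquad\mathbb E\phi_-^{-4}\le C.$$

*Proof.* These vectors lie in at most $(e+p/q)^{2q}$ subspaces of dimension at most $q$. The singular values of a standard Gaussian $n\times q$ matrix lie within $\sqrt q+y$ of $\sqrt n$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). A union bound proves the first claim.

For $q\le n/2$ and $y\ge4e^2$, the smallest squared singular value is below $n/y$ with probability at most $(2e/\sqrt y)^{n/2}$ (Halko et al., 2011, Proposition A.3). For small $c_\eta$ we have $n\ge20$, and a union bound gives $\mathbb P(1/\phi_->y)\le(36/y)^{n/4}$ for $y\ge36$. Integrating proves the second claim. ∎

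For the lower bounds we use the following prior. Draw a graph $G$ on $[p]$ with independent edges of probability $\rho\le1/2$. Delete every edge that meets a node of $G$-degree above an integer $D\geq1$, and delete all edges if $G$ has more than $s$ of them. Let $G'$ be the resulting adjacency matrix. For $a,\sigma>0$ with $aD<1$, put $\Theta=\sigma(I-aG')\in\mathcal M^p_D$.

Call a pair *free* if, ignoring that pair, $G$ has fewer than $s$ edges and both endpoints have degree below $D$. Let $\pi_0$ be the probability that a given pair is free.

**Lemma A.5.** *Under this prior, every estimator has Bayes risk at least*
$$\sigma^2a^2p(p-1)\rho\,\pi_0\ \inf_L\mathbb E\frac{1-\rho}{1-\rho+\rho L}.$$
*The infimum is over variables $L$ whose logarithm has mean $\frac n2\sum_\pm(z_\pm-\log(1+z_\pm))$ and variance $\frac n2\sum_\pm z_\pm^2$, for some $z_\pm>-1$ with $|z_\pm\mp a|\le2a^2/(1-aD)$.*

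*Proof.* To estimate $\Theta_{ij}$, reveal all other pairs of $G$. If $\{i,j\}$ is free, two candidates remain: $\Theta_0$ and $\Theta_1=\Theta_0-\sigma a(e_ie_j^\top+e_je_i^\top)$. With $L=dP_1/dP_0$, the expected posterior variance of $\Theta_{ij}$ is $\sigma^2a^2\rho\,\mathbb E_1[(1-\rho)/(1-\rho+\rho L)]$.

Let $\Gamma=\sigma\Theta_1^{-1}=\sum_{k\ge0}(aG')^k$. The nonzero eigenvalues of $\Theta_1^{-1}(\Theta_0-\Theta_1)$ are $z_\pm=a(\Gamma_{ij}\pm\sqrt{\Gamma_{ii}\Gamma_{jj}})$. Under $P_1$, therefore, $\log L=\frac12\sum_\pm(z_\pm\chi_\pm-n\log(1+z_\pm))$ with independent $\chi^2_n$ variables $\chi_\pm$. For $k\ge1$ the entries of $G'^k$ are at most $D^{k-1}$, so $\|\Gamma-I\|_{\max}\le a/(1-aD)$. Sum over $i\ne j$. ∎

### A.2 Proofs of Theorem 4.2 and Proposition 4.3

*Proof of Theorem 4.2.* The sample size condition says that $\lambda\Lambda\le1/1200$. Lemma 1 of Ravikumar et al. (2011) gives $\mathbb P(|\widehat\Sigma_{ij}-\Sigma_{ij}|>y)\le4e^{-2ny^2/c_1}$ for $0<y<\sqrt{c_1}/2$. A union bound gives the probability of $\mathcal J$.

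On $\mathcal J$, Lemma A.1(b) shows that the objective in (1) is at least $-\log\det K+(1/\Lambda-2\lambda)\operatorname{tr}K$. So each stage has a minimizer, unique by strict convexity.

*Contraction.* Write $K=\widehat\Theta^{(k)}$, $\Delta=K-\Theta$, $\mathcal D=\mathcal D(K)$, $E=\widehat\Sigma-\Sigma$ and $\alpha=c_0\lambda$. Let $W$ be the matrix of weights in (1), with zero diagonal. The penalty equals $-\langle W,K\rangle$, so first-order optimality gives
$$\mathcal D^2/(5\Lambda^2)\le\langle W-E,\Delta\rangle.$$
Put $T_{ij}=\min(|\widehat\Theta^{(k-1)}_{ij}-\Theta_{ij}|,\alpha)$ and $U_{ij}=\min(|\Theta_{ij}|,\alpha)$. We bound each term $(W-E)_{ij}\Delta_{ij}$.

- On $H$, the weight vanishes unless $T_{ij}=\alpha$. The term is at most $(|E_{ij}|+T_{ij}/c_0)|\Delta_{ij}|$.
- Off $H$ with $\Delta_{ij}\ge0$, the sign constraint gives $\Delta_{ij}\le|\Theta_{ij}|$. The term is at most $2\lambda|\Theta_{ij}|$.
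- Off $H$ with $\Delta_{ij}<0$, the term is positive only if $W_{ij}<\lambda/\sqrt2$. This forces $|\widehat\Theta^{(k-1)}_{ij}|>\alpha$, hence $T_{ij}+U_{ij}\ge\alpha$. The term is at most $(T_{ij}+U_{ij})|\Delta_{ij}|/c_0$.

Thus $\langle W-E,\Delta\rangle\le\sum_{i,j}F_{ij}|\Delta_{ij}|+2\lambda\omega$ for a matrix $F$ satisfying
$$\|F\|_{\max}\le2\lambda,\qquad\|F\|_F\le\|E_H\|+(\|T\|_F+\sqrt{\alpha\omega})/c_0.$$
By Lemma A.2, the sum is at most $\|F\|_F\mathcal D+40\lambda\mathcal D^2/\Lambda$. Since $40\lambda/\Lambda\le1/(30\Lambda^2)$, we get $\mathcal D^2\le\frac{c_0}2\|F\|_F\mathcal D+\alpha\omega$. Therefore
$$\mathcal D\le\tfrac{c_0}2\|E_H\|+\tfrac32\sqrt{\alpha\omega}+\tfrac12\|T\|_F.$$
For $k=1$ we have $\|T\|_F\le\|\widehat\Theta^{(0)}-\Theta\|_F$. For $k\ge2$, Lemma A.2 gives $\|T\|_F\le\mathcal D(\widehat\Theta^{(k-1)})$, because $\min(y^2,\alpha^2)\le\alpha|y|$ and $\alpha\le\Lambda/20$. Induction proves (3).

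By Lemma A.2, the Frobenius bounds follow if $K_{ii}\le5\Lambda/4$ for $\mathcal M_D^p$ and $K_{ii}\le3\Lambda\kappa$ for $\mathcal M^p$. Put $Y=K^{-1}$.

*The cone $\mathcal M_D^p$.* With $e_0=0$, write $K=\sum_{0\le j<l\le p}a_{jl}(e_j-e_l)(e_j-e_l)^\top$, where $a_{jl}=a_{lj}\ge0$. By optimality,
$$r_{jl}:=(e_j-e_l)^\top(\widehat\Sigma-W-Y)(e_j-e_l)\ge0,$$
with equality when $a_{jl}>0$. Let $u=Ke_i/K_{ii}=\sum_{j\ne i}\pi_j(e_i-e_j)$, where the weights $\pi_j=a_{ij}/K_{ii}$ sum to one. Then
$$u^\top(\widehat\Sigma-W-Y)u=\tfrac12\sum_{j,l}\pi_j\pi_l(r_{ij}+r_{il}-r_{jl})\le0.$$
As $\|u\|\ge1$ and $\|u\|_1\le2$, we obtain $1/K_{ii}=u^\top Yu\ge1/\Lambda-8\lambda\ge4/(5\Lambda)$.

*The cone $\mathcal M^p$.* Optimality gives $Y\ge\widehat\Sigma-W$ entrywise, with equality on the diagonal and on the edges of $K$. For an edge $\{i,j\}$, the corresponding $2\times2$ block of $Y$ has determinant at least $(1/\Lambda-4\lambda)^2\ge1/(2\Lambda^2)$. Its inverse is a Schur complement of $K$. Lemma A.1(a) thus yields an edge bound of the type in Pavez (2022):
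$$|K_{ij}|\le2\Lambda^2Y_{ij}\le2\Lambda^2(\Sigma_{ij}+\lambda).\tag{7}$$
If $W_{ij}\ge\lambda/\sqrt2$, then $Y_{ij}\le\Sigma_{ij}$. Otherwise $|\widehat\Theta_{ij}^{(k-1)}|>12\Lambda^2\lambda$, and (7) at stage $k-1$ gives $\Sigma_{ij}>5\lambda$. In both cases $Y_{ij}\le1.2\Sigma_{ij}$. Using $\Lambda\Sigma_{ii}\ge1$,
$$K_{ii}Y_{ii}=1+\sum_{j\ne i}|K_{ij}|Y_{ij}\le2.88\Lambda^2\sum_j\Sigma_{ij}^2\le2.88\Lambda\kappa\Sigma_{ii}.$$
Since $Y_{ii}\ge0.99\Sigma_{ii}$, we get $K_{ii}\le3\Lambda\kappa$. ∎

*Proof of Proposition 4.3.* Let $\ell=(1/\sqrt2,\sqrt\lambda/2,\dots,\sqrt\lambda/2)^\top$ and $\Sigma=\ell\ell^\top+\operatorname{diag}(1-\ell_j^2)$. The Sherman–Morrison formula shows that $\Theta\in\mathcal M^p$. Also $I/2\preceq\Sigma\preceq(p\lambda/2)I$.

For distinct $j,l\ge2$ we have $\widehat\Sigma_{jl}-\lambda<0\le Y_{jl}$, so the pair is not an edge of $K$ when $W_{jl}=\lambda$. By induction, every edge at every stage meets node 1. Optimality also gives $Y_{1j}\ge\sqrt{\lambda/8}-2\lambda\ge0.31\sqrt\lambda$. Block inversion and $K_{jj}\ge1/Y_{jj}$ now give
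$$K_{11}\ge\sum_{j\ge2}K_{jj}\frac{Y_{1j}^2}{Y_{11}^2}\ge\frac{0.096(p-1)\lambda}{(1+\lambda)^3}\ge\frac{p\lambda}{12}.$$
Meanwhile $\Theta_{11}\le2\le p\lambda/24$. ∎

### A.3 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Take $A$ large. The constants $C$ below do not depend on $A$. For $q=\lfloor18/\mu^2\rfloor$ we have $q/n\le18/A$ and
$$\frac qn\log\Big(e+\frac pq\Big)\le\frac{18}A+\frac qn\log\frac nq.$$
So Lemma A.4 applies with $\eta=1/2$. Let $\mathcal R$ be the event $1/2\le\phi_-\le\phi_+\le2$. Line 3 of the algorithm keeps every visited set below size $15/\mu^2$, up to equality, so the lemma covers all vectors used below.

*Step 1: termination.* Work on $\mathcal R$, and let $T$ be the set after line 2. Let $\widehat K$ and $K$ be the inverses of the blocks of $\widehat\Sigma$ and $\Sigma$ on $T\cup\{i\}$. Then
$$\widehat K\preceq2K\preceq4\operatorname{diag}K\preceq8\operatorname{diag}\widehat K.$$
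Rescale $\widehat K$ to a matrix $Q$ with unit diagonal. Since $Q^2\preceq8Q$, we have $\sum_{j\in T}Q_{ij}^2\le7$. No deletion is possible, so $Q_{ij}^2=1-\hat v(T)/\hat v(T\setminus\{j\})\ge\mu^2/2$. Hence $|T|\le14/\mu^2$. Line 3 therefore never stops the algorithm, and the final $T$ admits neither an addition nor a deletion.

The potential $\log\hat v(T)+\mu^2|T|$ falls by at least $\mu^2$ at each addition and does not rise at deletions. By (5), it is at least $-\log2$. After the first addition it is at most $\log(2+2p)+\mu^2$, by Lemma A.3 with $m=1$. This bounds the number of stages. The use of the first greedy step to remove the condition number follows Kelner et al. (2020).

*Step 2: reductions.* By (5), we always have $\|\hat\theta_i\|_\Sigma^2\le1/(\phi_-\hat v(T))\le\phi_-^{-2}$. Lemma A.4 and the Cauchy–Schwarz inequality give $\mathbb E\mathcal L\le C$ and $\mathbb E[\mathcal L1_{\mathcal R^c}]\le C/n$.

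Fix $N$ and write $\beta=\beta^N$, $b=b_i(N)$ and $w=w_i(N)$. Lemma A.1(a) gives $\beta\ge0$. Since $\mathbb E\mathcal L\le C$, we may assume $b\le1$ and $w\mu^2\le1/64$. As $\Sigma\succeq I/2$, we have $\|\beta\|^2\le2\|e_i-\beta\|_\Sigma^2\le4$. Thus $|N|\mu^2\le w\mu^2+4/A^2\le1/32$.

From now on work on $\mathcal R$, with $T$ the final set. Put
$$M=N\setminus T,\quad F=T\setminus N,\quad U=T\cup N,\quad\delta=\hat\beta(T)-\beta,\quad\xi=x_i-X\beta.$$
By (5), $\|\xi\|_n\le2$ and $\|\xi-\epsilon\|_n^2\le2b$. Let $P_T$ project onto the span of $(x_j)_{j\in T}$, and let $P_T^\perp=I-P_T$.

*Step 3: no addition is possible.* Let $u=\sum_{j\in M}\beta_jP_T^\perp x_j$, so that $r=u+P_T^\perp\xi$ and $X\delta=P_T\xi-u$. For $j\in M$, the stopping rule gives
$$\langle r,P_T^\perp x_j\rangle_n\le\sqrt2\,\mu\|r\|_n\|P_T^\perp x_j\|_n.$$
The conditional covariance $\Gamma$ of the variables in $M$ given those in $T$ is entrywise nonnegative by Lemma A.1(a). Its empirical version lies between $\Gamma/2$ and $2\Gamma$ in the semidefinite order. Hence
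$$\sum_{j\in M}\beta_j^2\|P_T^\perp x_j\|_n^2\le2\sum_{j\in M}\beta_j^2\Gamma_{jj}\le2\beta_M^\top\Gamma\beta_M\le4\|u\|_n^2.$$
This plays the role of supermodularity in Kelner et al. (2020). It gives $\langle r,u\rangle_n\le\sqrt{8|M|}\,\mu\|r\|_n\|u\|_n$. Since $\|u\|_n^2=\langle r,u\rangle_n-\langle P_U\xi,u\rangle_n$,
$$\|u\|_n\le\sqrt{8|M|}\,\mu(\|u\|_n+2)+\|P_U\xi\|_n.$$
We have $\sqrt{8|M|}\,\mu\le1/2$, and so
$$\|\delta\|_\Sigma^2\le2\|X\delta\|_n^2\le C\big(|M|\mu^2+\|P_U\xi\|_n^2\big).\tag{8}$$
Also $\delta_j=-\beta_j$ on $M$ and $\|\delta\|^2\le2\|\delta\|_\Sigma^2$. Therefore
$$|M|\mu^2\le w\mu^2+2\|\delta\|_\Sigma^2/A^2.\tag{9}$$

*Step 4: no deletion is possible.* Let $K'=(\Sigma_{TT})^{-1}$ and $K''=(\Sigma_{UU})^{-1}$. For $j\in F$,
$$\mu^2/2\le\hat v(T\setminus\{j\})-\hat v(T)=\delta_j^2\|P^\perp_{T\setminus\{j\}}x_j\|_n^2\le2\delta_j^2/K'_{jj}.$$
Lemma A.1(b) applied to $K''$ gives
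$$\|\delta\|_\Sigma^2\ge\frac12\sum_{j\in F}\frac{\delta_j^2}{K''_{jj}}\ge\frac{\mu^2}8\sum_{j\in F}\frac{K'_{jj}}{K''_{jj}}.$$
By the Schur complement formula, $K''_{TT}-K'$ is positive semidefinite, has rank at most $|M|$, and is dominated by $2\operatorname{diag}K''_{TT}$. Normalizing by this diagonal and taking the trace gives $\sum_{j\in T}(1-K'_{jj}/K''_{jj})\le2|M|$, where every term is nonnegative. Hence
$$|F|\mu^2\le8\|\delta\|_\Sigma^2+2|M|\mu^2.\tag{10}$$

*Step 5: the noise.* Define
$$Z=\max_{F'\subseteq[p]\setminus(N\cup\{i\})}\big\{\|P_{N\cup F'}\epsilon\|_n^2-4|F'|\mu^2/A\big\}\ge0.$$
Each $n\|P_{N\cup F'}\epsilon\|_n^2$ is chi-squared with at most $|N|+|F'|$ degrees of freedom. Summing moment generating functions gives $\mathbb Ee^{nZ/4}\le2^{|N|/2}(1+\sqrt2e^{-n\mu^2/A})^p$. By Jensen's inequality,
$$\mathbb EZ\le\big(2|N|+6pe^{-n\mu^2/A}\big)/n.$$
Moreover $\|P_U\xi\|_n^2\le4b+2Z+8|F|\mu^2/A$. Substituting this, (9) and (10) into (8) yields
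$$\|\delta\|_\Sigma^2\le C(b+w\mu^2+Z)+(C/A)\|\delta\|_\Sigma^2.$$
For large $A$ the last term is absorbed. Finally $r-\epsilon=(\xi-\epsilon)-X\delta$, and $\|r\|_n^2,\|\epsilon\|_n^2\ge1/2$. So (6) gives
$$\mathbb E[\mathcal L1_{\mathcal R}]\le C(b+w\mu^2+\mathbb EZ+1/n).$$
Minimize over $N$ and sum over $i$. ∎

*Proof of Corollary 4.5.* If $N$ is the neighborhood of $i$, then $b_i(N)=0$ and the standardized coefficients are the partial correlations. This gives the first bound in the minimum. The sets of Lemma A.3 with $m=\lceil1/\mu\rceil$ give the second, since $1/n\le\mu^2$. For $\mu^2=A\log(ep)/n$, the last term is at most $p/n$. ∎

### A.4 Proof of Theorem 4.6

Let $\ell_1=\log(ep^2/s)$ and $\ell_2=\log(e+p/\sqrt n)$, and let $\psi$ be the minimum in (4).

*Upper bound.* The zero estimator gives $R\le p$. Next consider the diagonal estimator with entries $\min(1,1/\widehat\Sigma_{ii})$. Every column has error at most one. An isolated node has error at most $2|\widehat\Sigma_{ii}/\Sigma_{ii}-1|$. Hence $R\le2s+8p/n$.

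If $A\ell_2\le n$, Corollary 4.5 with $\mu^2=A\ell_2/n$ gives $R\lesssim p\sqrt{\ell_2/n}$. Otherwise this bound follows from $R\le p$.

If $A\ell_1\le n$ and $s\le pn$, then $\ell_1\ge\log(e+p/n)$, and the choice $\mu^2=A\ell_1/n$ gives $R\lesssim(p+s\ell_1)/n$. If either condition fails, this bound follows from one of the two elementary estimators.

*Lower bound.* First take $\Theta$ diagonal, with independent entries uniform on $\{1/2,\ 1/2+1/(4\sqrt n)\}$. The Kullback–Leibler divergence between the two laws of a data column is at most $1/8$. Each entry therefore has Bayes risk at least $c/n$, so $R\gtrsim p/n$.

For $0<u\le s$, apply Lemma A.5 with
$$\sigma=\frac12,\qquad\rho=\frac u{2p^2},\qquad D=\Big\lceil\frac{2u}p\Big\rceil,\qquad a=\frac18\min\Big\{\frac1D,\sqrt{\frac{\log(1/\rho)}n}\Big\}.$$
This prior is supported on the parameter class, and three applications of Markov's inequality give $\pi_0\ge1/4$. Since $|z_\pm|\le2a\le1/4$, the mean and variance of $\log L$ are at most $4na^2\le\log(1/\rho)/16$. Chebyshev's inequality gives $\mathbb P(\rho L\le1)\ge1/2$. Hence
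$$R\gtrsim ua^2\gtrsim\min\Big\{u,\ \frac{p^2}u,\ \frac un\log\frac{2p^2}u\Big\}.$$

Choose $u=\min\{s,\ p\max(1,\sqrt{n/\ell_2})\}$. The first two terms are at least $\psi$. If $u=s$, the third is at least $s\ell_1/(2n)$. Otherwise $2p^2/u\ge\max(4,2p/\sqrt n)$, so the third is at least $u\ell_2/(2n)\ge\frac p2\sqrt{\ell_2/n}$. Thus $R\gtrsim\psi$. ∎

### A.5 Proof of Theorem 4.7

Fix $\eta\in(0,1/4)$. We have $\nu\to0$, $n\nu^2\to\infty$ and $e^{-n\nu^2/2}=\sqrt n/p$. All $o(\cdot)$ terms below are uniform in $\Theta$ and $i$.

*Upper bound, Step 1: splitting the noise.* Let $\beta=e_i-\theta$ and $f=X\beta$, so that $x_i=f+\epsilon$. Condition on $(x_j)_{j\ne i}$. Let $u_j$ be the component of $x_j$ orthogonal to $f$, and put
$$\mathcal K=\{z:|\langle z,u_j\rangle_n|\le\nu\|u_j\|_n\text{ for all }j\ne i\}.$$
The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Hence $\mathbb P(\epsilon\in\mathcal K)\ge(1-\sqrt n/p)^p\ge e^{-2\sqrt n}$ for large $n$.

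As in Rothvoss (2017), we convert this into a bound on the Euclidean distance $d_{\mathcal K}$ from $\epsilon$ to $\mathcal K$. This distance is 1-Lipschitz, so $\mathbb P(d_{\mathcal K}=0)\le e^{-(\mathbb Ed_{\mathcal K})^2/2}$ and $\operatorname{Var}d_{\mathcal K}\le1$. Thus $\mathbb Ed_{\mathcal K}^2\le5\sqrt n$.

The set $\mathcal K$ is invariant under translation along $f$. Let $z\in\mathcal K$ be the nearest point to $\epsilon$ with its component along $f$ removed, and put $g=\epsilon-z$. Then
$$\mathbb E\|g\|_n^2\le6/\sqrt n=o(\nu),\qquad\langle z,v\rangle_n\le\nu\|v\|_n\ \text{ for all }v\in\operatorname{span}(x_j,f),\ j\ne i.\tag{11}$$

*Step 2: the basic inequality.* Put $h=X(\hat\beta-\beta)$ and $\widehat V=\mathrm{pen}(\hat\beta)$. The quadratic part of (2) dominates $(1-t)\|X\cdot\|_n^2$. So the objective at $\beta$ exceeds its minimum by at least $(1-t)\|h\|_n^2$, which gives
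$$(2-t)\|h\|_n^2+t\widehat V\le t\,\mathrm{pen}(\beta)+2\langle\epsilon,h\rangle_n.$$
Let $S=\sum_j\hat\beta_j\|x_j\|_n$. Let an auxiliary vector $\tilde\beta$ equal $Se_j/\|x_j\|_n$ with probability $\hat\beta_j\|x_j\|_n/S$, or zero if $S=0$. Writing $\tilde{\mathbb E}$ for its expectation, we have $\tilde{\mathbb E}\tilde\beta=\hat\beta$ and $\tilde{\mathbb E}\|X(\tilde\beta-\hat\beta)\|_n^2=\widehat V$. By (11),
$$2\langle z,h\rangle_n\le2\nu\,\tilde{\mathbb E}\|X\tilde\beta-f\|_n\le\nu(1+\widehat V+\|h\|_n^2).$$
Also $2\langle g,h\rangle_n\le\eta\|h\|_n^2+\|g\|_n^2/\eta$, and Minkowski's inequality gives $\mathbb E\,\mathrm{pen}(\beta)\le V_i$. Therefore
$$(2-t-\nu-\eta)\,\mathbb E\|h\|_n^2+\nu^{3/2}\,\mathbb E\widehat V\le(1+o(1))\,\nu(1+V_i).\tag{12}$$

*Step 3: passing to the population norm.* Let $m=\lceil\nu^{-7/4}\rceil$. Since $m\log p/n\lesssim\nu^{1/4}+n^{-1/8}\log n\to0$, Lemma A.4 applies with $q=m+2$. By (12), $\mathbb E\widehat V/m=o(\nu)(1+V_i)$. So the event
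$$\mathcal R'=\{\phi_-\ge1-\eta,\ \widehat V/m\le\eta\}$$
fails with probability $o(\nu)(1+V_i)$.

We use the transfer argument of Oliveira (2016). Let $a=y(e_i-\hat\beta)-y'\theta$ for real $y,y'$. Replace $\hat\beta$ by the average of $m$ independent copies of $\tilde\beta$, apply the bound on $\phi_-$, and take $\tilde{\mathbb E}$. By Jensen's inequality, on $\mathcal R'$,
$$(1-\eta)\|a\|_\Sigma^2\le\|Xa\|_n^2+y^2\widehat V/m.$$
The choice $(y,y')=(1,0)$ and (5) give $\|r\|_n^2\ge1-2\eta$. Also $\|\epsilon\|_n^2\ge1-\eta$. The choice $(y,y')=(\|r\|_n^{-2},1)$, combined with (6) and $r-\epsilon=-h$, then gives
$$\mathcal L\le(1+C\eta)\|h\|_n^2+(C/\eta)\big[(1-\|\epsilon\|_n^2)^2+\widehat V/m\big].$$
As $\Lambda\le1$, the projected column has squared error at most $\min(4,\mathcal L)$. By (12), its risk is at most $(1+C\eta+o(1))\,\nu(1+V_i)/2$. Lemma A.3 gives $\sum_i(1+V_i)\le2p$, so the total risk is at most $(1+C\eta+o(1))p\nu$.

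*Lower bound.* Apply Lemma A.5 with
$$\sigma=\frac1{1+\eta},\qquad\rho=\frac1{p\nu},\qquad D=\Big\lfloor\frac{1+\eta}\nu\Big\rfloor,\qquad a=(1-\eta)\nu.$$
Here $aD\le1-\eta^2$. The expected degree is at most $1/\nu$, which tends to infinity, and the expected number of edges is at most $s/2$. Chebyshev's inequality gives $\pi_0\to1$.

Next, $z_\pm=\pm a(1+o(1))$. So $\log L$ has mean $(1+o(1))(1-\eta)^2n\nu^2/2$ and variance $O(n\nu^2)$, while $\log(1/\rho)\ge n\nu^2/2$. Thus $\rho L\to0$ in probability, uniformly over $L$. The Bayes risk is at least $(1-o(1))\sigma^2(1-\eta)^2p\nu$.

It remains to enforce $\Lambda\le1$. By Theorem 2.1 of Le et al. (2017), the following holds with probability at least $1-p^{-2}$, where $d=p\rho=1/\nu$. If the edges at any set of at most $10p/d$ nodes are deleted and all remaining degrees are at most $2d$, then the new adjacency matrix is within $C\sqrt d$ of $\rho(\mathbf 1\mathbf 1^\top-I)$ in spectral norm.

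By the Chernoff and Markov inequalities, more than $10p/d$ nodes have degree above $D$ with probability at most $de^{-\eta^2d/3}$. So outside an event of probability $o(\nu)$,
$$\lambda_{\max}(\Theta)\le\sigma(1+C\sqrt\nu)\le1.$$
We may restrict to estimators with values in $\{0\preceq K\preceq I\}$, whose loss under the prior is at most $4p$. The exceptional event therefore contributes $o(p\nu)$, and $R\ge(1-o(1))\sigma^2(1-\eta)^2p\nu$. Letting $\eta\to0$ in both bounds completes the proof. ∎
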